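# Aligning with Long Trajectories in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct trajectory alignment asks for a Markov policy that maximizes the probability of generating one of $M$ expert trajectories. Li, Liu and Yang proved this problem NP-complete. They solved it for tree-structured MDPs, and when every expert trajectory has constant probability.

We give an approximation scheme that needs neither condition. For any expert set and any horizon, it finds a Markov policy within additive error $\varepsilon$ of the optimum in time $\mathrm{poly}(\text{input})\cdot\exp(O(d\log^3(2M/\varepsilon)/\varepsilon^2))$. Here $d$ is the rank of the dynamics, which is at most the number of states of an MDP or of hidden states of a POMDP. The horizon does not appear in the exponent. Under the Exponential Time Hypothesis, an exponent of $(d\log^2M)^{1-o(1)}$ is necessary, and quasi-polynomial time is needed even with three states and two actions. When all $n$ trajectories of an MDP carry scores, our method attains the optimal time $n^{O(d\log n/\varepsilon^2)}$ up to lower-order factors in the exponent. This also improves the best known algorithm for multiplayer free games. With unknown dynamics, $\tilde O(M/\varepsilon^2)$ episodes suffice, which is nearly optimal, and no optimization oracle is needed.

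## 1 Introduction

A behavior is often easier to specify by examples of complete trajectories than by a reward function. Li, Liu and Yang [2025] formalized the resulting task as *direct trajectory alignment*: choose a Markov policy whose rollout is as likely as possible to lie in a given expert set. Two trajectories conflict if they take different actions in the same state at the same time. The task is therefore a maximum-weight independent set (MWIS) problem on a conflict graph, and they show that it is NP-complete.

Their positive results leave the case of long stochastic trajectories open. One requires that paths never merge. The other takes time $M^{O(1/\varepsilon_0)}$, where $\varepsilon_0$ bounds the probability of each expert trajectory from below. Long trajectories can each have probability about $1/M$ while together carrying most of the mass. That bound is then no better than trying all $2^M$ subsets. Their learning algorithm calls an exact MWIS oracle.

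We show that, once a small additive error is allowed, the length of the trajectories is no obstacle. The complexity is governed by the rank of the dynamics and by $\log M$.

**Our Contributions**

- **A fine-grained lower bound.** Under the Exponential Time Hypothesis (ETH), constant accuracy requires time $\exp((d\log^2M)^{1-o(1)})$ in MDPs with $3d$ states and two actions (Theorem 1).
- **A horizon-free approximation scheme.** Our main result is a deterministic algorithm with exponent $O(d\log^3(2M/\varepsilon)/\varepsilon^2)$ for every expert set (Theorem 2). It covers tabular MDPs, low-rank MDPs and memoryless policies in POMDPs. The third logarithm disappears when expert trajectories have bounded total randomness, and when every trajectory of an MDP is scored (Theorem 3).
- **Learning without an oracle.** The main guarantee holds under unknown dynamics after $\tilde O(M/\varepsilon^2)$ episodes, whatever the horizon and the numbers of states and actions (Theorem 4).

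**Related work** Three lines of work are closest.

**Free games and dense constraint satisfaction** If states are drawn independently at each step, alignment is a free game with $H$ players. For a game table of size $n$, Aaronson, Impagliazzo and Moshkovitz [2014] give time $n^{O(H^2\log n/\varepsilon^2)}$ and a quasi-polynomial lower bound. Brandão and Harrow [2013] give a linear programming approach. Aaronson et al. also state a bound $n^{\varepsilon^{-O(1)}\log n}$, derived from a subsampling theorem. Bernasconi et al. [2026b] point out that the theorem used there depends exponentially on $H$, and prove a version with polynomial dependence. The exponent of Bernasconi et al. [2026a] also depends on $H$. Hierarchy algorithms for low threshold rank [Barak et al., 2011, Alev et al., 2019] allow correlated questions, but use a number of levels exponential in the arity. None of these works lets questions depend on earlier answers, as states depend on actions.

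**Planning** Optimizing a memoryless POMDP policy is NP-hard [Littman, 1994]. Quasi-polynomial planning is known for additive rewards and history-dependent policies under an observability assumption [Golowich et al., 2022], which we do not make. Our algorithm has the form of point-based value iteration [Pineau et al., 2006], of which Delecki et al. [2024] study an entropy-regularized variant. Enumerating small samples follows Lipton et al. [2003] and Aaronson et al. [2014], and sampling scenarios follows Ng and Jordan [2000]. Using entropy as a budget for adaptive choices is familiar from correlation rounding [Brandão and Harrow, 2013] and from Russo and Zou [2016]. Our new step is to make one such budget pay for the entire dynamic program.

**Exploration on trees** Our exploration policy and its balancing property are those of Farina et al. [2020] and Bai et al. [2022].

## 2 Problem Formulation

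At step $h\in[H]$ the agent sees a state in a finite set $\mathcal S_h$ and takes an action in a finite set $\mathcal A_h$. After a history $u=(s_1,a_1,\dots,s_h,a_h)$, the next state has law $P(\cdot\mid u)$. Put
$$p(u)=\prod_{t=1}^hP(s_t\mid u_{\le t-1}).$$
In an MDP, $P(\cdot\mid u)$ depends only on $h$ and $(s_h,a_h)$. In a POMDP, $s_h$ denotes the observation.

A Markov policy is a sequence of decision rules $\pi_h:\mathcal S_h\to\mathcal A_h$. It is *consistent* with a trajectory if $\pi_h(s_h)=a_h$ for all $h$. A set of trajectories has a common consistent policy exactly when it is conflict-free.

We are given a set $\mathcal T_{\rm sel}$ of $M$ distinct trajectories with scores $y(\tau)\in[0,1]$. Define
$$J(\pi)=\sum_{\tau\in\mathcal T_{\rm sel}\text{ consistent with }\pi}y(\tau)p(\tau),\qquad J^*=\max_\pi J(\pi).$$
The basic problem of Li et al. has $y\equiv1$. A policy is $\varepsilon$-*optimal* if $J(\pi)\ge J^*-\varepsilon$. Randomized Markov policies are mixtures of deterministic ones, so they cannot exceed $J^*$.

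**Definition 1** (Rank). *An instance has rank at most $d$ if, for each $h$, the matrix $(p(uv))_{u,v}$ has rank at most $d$. Here $u$ ranges over all histories of length $h$, and $v$ over the suffixes $\tau_{>h}$ of expert trajectories.*

This is a submatrix of the system-dynamics matrix of Singh et al. [2004]. In an MDP, $p(uv)$ factors through the transition from $u$ to the first state of $v$. So we may take $d$ to be the largest rank of a transition matrix, or the largest number of distinct states that the experts occupy at one time. In a POMDP, it factors through the hidden state. We always assume $1\le d\le M$.

**Definition 2** (Total randomness). $\ \Lambda=\max_{\tau\in\mathcal T_{\rm sel}}\sum_{h=1}^H\big(1-P(s_h\mid\tau_{\le h-1})\big)$.

With a known model, the input consists of the expert set, its scores, the bound $d$, and the rational numbers $p(u)$ for expert prefixes $u$. These are computable in polynomial time from an MDP or a POMDP.

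**Notation** We write $\tau_{\le h}$ and $\tau_{>h}$ for prefixes and suffixes, and $uv$ for concatenation. Shannon entropy in nats is $\mathrm{Ent}$. Throughout, $\varepsilon\in(0,1)$ and $L=\ln(2M/\varepsilon)$.

## 3 Hardness of Approximate Trajectory Alignment

ETH implies that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ [Impagliazzo et al., 2001].

**Theorem 1.** *Given a 3-CNF formula with $m$ clauses and a power of two $d\le m$, one can construct either of the following in time $2^{\sqrt m\,\mathrm{polylog}\,m}$:*

1. *An MDP with $3d$ states, two actions and time-dependent transitions, and an expert set with $y\equiv1$, $\log M\le\sqrt{m/d}\,\mathrm{polylog}\,m$ and $\Lambda\le\mathrm{polylog}\,m$.*
2. *An MDP whose transition matrices have rank at most $d$, and binary scores on all its $n$ trajectories, with $\log n\le\sqrt{m/d}\,\mathrm{polylog}\,m$.*

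*In both, $J^*=1$ if the formula is satisfiable and $J^*\le1/2$ otherwise. Hence, under ETH, for no $c>0$ can a $1/3$-optimal policy be found in time $\mathrm{poly}(\text{input})\cdot\exp((d\log^2M)^{1-c})$.*

**Remark.** The case $d=1$ rules out a polynomial-time scheme with three states. Taking $d$ close to $m$ shows that exponential dependence on the rank is necessary. The proof, in Appendix A.1, combines the square-root packing of Aaronson et al. [2014] with a routing network, as used in PCPs since Polishchuk and Spielman [1994].

## 4 Trajectory Alignment with Known Model

Let $\mathcal T$ be a set of words of length $H$ whose letters are state-action pairs, with positive weights $w$. Let $U_h$ be its set of prefixes of length $h$. Write $w(\pi)$ for the total weight of the words consistent with $\pi$.

**Definition 3** (Flow). *A flow is a function $\rho$ that is positive on prefixes of $\mathcal T$ and zero elsewhere, with $\rho(\emptyset)=1$ and $\sum_s\max_a\rho(usa)\le\rho(u)$.*

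With a known model we take $w=yp$ and $\rho=p$. Other flows will be needed for learning.

A flow and a policy define a walk on prefixes. From $u\in U_{h-1}$, the walk moves to $us\pi_h(s)$ with probability $\rho(us\pi_h(s))/\rho(u)$. With the remaining probability it moves to an absorbing state $u^\dagger$, which remembers $u$. After $h$ steps it lies in
$$\Omega_h=U_h\cup\{u^\dagger:u\in U_t,\ t<h\}.$$
Let $Q_h^\pi$ be the kernel of step $h$, and let $\alpha_h^\pi$ be the law after $h$ steps. For a set $\Gamma$ of policies for the first $h$ steps and a function $\psi:\Omega_h\to\mathbb R$, define
$$F(\Gamma,\psi)=\max_{\alpha\in\mathrm{conv}\{\alpha_h^\pi:\ \pi\in\Gamma\}}\ \langle\alpha,\psi\rangle+\mathrm{Ent}(\alpha).\tag{1}$$

The function $\psi$ is a guess about the value of the future. For each guess in a family $\mathcal N_h$, the algorithm stores a mixture of policies that responds well to it.

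> **Algorithm 1** Soft-Backup
>
> **Require:** $\mathcal T$, $w$, $\rho$, and finite families $\mathcal N_h$ of functions on $\Omega_h$
>
> 1. Let $\Gamma_0$ contain only the empty policy.
> 2. For $h=1,\dots,H$:
>    - Let $\Gamma_h^+$ denote all extensions of policies in $\Gamma_{h-1}$ by one decision rule. This set is not listed explicitly.
>    - For each $\psi\in\mathcal N_h$, find a mixture of polynomially many policies in $\Gamma_h^+$ that attains $F(\Gamma_h^+,\psi)$ up to $1/H$.
>    - Let $\Gamma_h$ consist of all policies used in these mixtures.
> 3. Return a policy $\hat\pi\in\Gamma_H$ that maximizes $w(\hat\pi)$.

**Case 1: Arbitrary expert sets** Here each guess is built from a few weighted expert suffixes.

**Theorem 2.** *For every instance of rank at most $d$, an $\varepsilon$-optimal deterministic Markov policy can be computed deterministically in time*
$$\mathrm{poly}(\text{input})\cdot\exp\!\Big(O\Big(\frac{d\,L^2\,(1+\min\{\Lambda,L\})}{\varepsilon^2}\Big)\Big).$$

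**Remark.** The exponent is always $O(dL^3/\varepsilon^2)$. On the first family of Theorem 1, at constant accuracy, it is $m\,\mathrm{polylog}\,m$, and ETH rules out $o(m)$.

The proof, in Appendices A.2 and A.3, follows an optimal policy backward in time. The rank bound lets us replace its future, without bias, by a random combination of $d$ suffixes. Doing this at every step would normally accumulate $H$ sampling errors. However, $F$ is concave as a function of $e^\psi$, so resampling that preserves the mean of $e^\psi$ costs nothing. The entropy in (1) is paid for once, at the end.

**Case 2: A score for every trajectory** Suppose the input is an MDP together with an arbitrary score for each of its $n=\prod_h|\mathcal S_h||\mathcal A_h|$ trajectories. We omit trivial steps, so each factor is at least two.

**Theorem 3.** *If every transition matrix has rank at most $d$, an $\varepsilon$-optimal Markov policy can be computed deterministically in time $\mathrm{poly}(\text{input})\cdot n^{O(d\log n/\varepsilon^2)}$.*

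**Remark.** The proof is in Appendix A.4. At constant accuracy, the bound matches Theorem 1 up to lower-order factors in the exponent. For a free game, let $s_h$ and $a_h$ be the question and answer of player $h$, so that $d=1$. Thus *free games with any number of players can be approximated in time $n^{O(\log n/\varepsilon^2)}$*. This removes the factor $H^2$ from the exponent of Aaronson et al. Under ETH, the dependence on $\varepsilon$ is nearly optimal already for two players [Golowich, 2026].

## 5 Trajectory Alignment with Unknown Model

The learner now knows only $\mathcal T_{\rm sel}$, $y$ and $d$. It may use the current history while exploring, but it must output a Markov policy. Let $\nu(u)$ count the expert trajectories that begin with $u$.

> **Algorithm 2** Explore and plan
>
> 1. Run $K$ episodes. After history $u$ and state $s$, play $a$ with probability $\nu(usa)/\nu(us)$. Act arbitrarily if $\nu(us)=0$.
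> 2. Estimate the probabilities of expert prefixes by importance weighting.
> 3. Discard rarely observed trajectories, and form weights $w$ and a flow $\rho$ as in Appendix A.5.
> 4. Return the output of Algorithm 1.

**Theorem 4.** *Let the instance have rank at most $d$, and let $\delta\in(0,1)$. With $K=O(M\varepsilon^{-2}\log(2M/\delta))$ episodes, Algorithm 2 returns an $\varepsilon$-optimal Markov policy with probability at least $1-\delta$. Its running time is $\mathrm{poly}(\text{input},K)\cdot\exp(O(dL^3/\varepsilon^2))$.*

**Remark.** The estimates need not have low rank, and the learner never recovers features or hidden states.

The number of episodes is optimal up to the factor $\log M$. Take $H=2$, one initial state, $M$ actions, and next states "success" and "failure". Let the expert set contain one successful trajectory per action. This instance has rank at most two and is an $M$-armed Bernoulli bandit. For small $\varepsilon$ and $\delta$, finding an $\varepsilon$-optimal arm requires $\Omega(M\varepsilon^{-2}\log(1/\delta))$ samples [Mannor and Tsitsiklis, 2004].

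## 6 Conclusions and Future Work

For every fixed rank, additive trajectory alignment takes quasi-polynomial time at every horizon, and ETH rules out polynomial time. A gap remains between the exponents $d\log^2M$ and $d\log^3M$ for sparse expert sets with $\Lambda$ of order $\log M$. Our guarantees are additive, so they are informative only when $J^*$ is not negligible. It is also open whether the lower bound holds for time-homogeneous MDPs with a constant number of states.

## A Technical Appendices

### A.1 Proof of Theorem 1

We use two known results.

*Quasi-linear PCP* [Dinur, 2007], in its bounded-occurrence form. There are constants $\gamma>0$ and $\Delta$ such that a 3-CNF formula with $m$ clauses can be transformed in polynomial time into one with $m'$ clauses, $m\le m'\le m\,\mathrm{polylog}\,m$, in which each variable occurs at most $\Delta$ times. Satisfiability is preserved. If the original is unsatisfiable, every assignment violates at least $\gamma m'$ clauses.

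*Routing* [Beneš, 1965]. Let $R=2\ell-1$ and $(i_1,\dots,i_R)=(1,2,\dots,\ell,\dots,2,1)$. Every permutation of $\{0,1\}^\ell$ equals $\sigma_R\circ\dots\circ\sigma_1$ for permutations $\sigma_t$ that change only coordinate $i_t$. The factors are computable in time $2^{O(\ell)}$.

**Layout.** Apply the PCP transformation and fix a constant power of two $g\ge\max\{\Delta,4\}$. Let $b$ be the least power of two with $N:=db^2\ge g^2m'$. Then $b\ge g$ and $N\le4g^2m'$. Put $\ell=\log_2N$, and call the elements of $\{0,1\}^\ell$ *positions*.

For $0\le t\le R$, choose a set $B_t$ of $\log_2b$ coordinates with the same parity as $t$, containing $i_t$ when $t\ge1$. This is possible because $i_t\equiv t\pmod 2$ and $\log_2b\le\lfloor\ell/2\rfloor$. Consecutive sets are disjoint. A $B_t$-*subcube* is a set of $b$ positions obtained by fixing all coordinates outside $B_t$.

Partition each $B_1$-subcube into *input groups* of size $g$, and each $B_R$-subcube into *output groups* of size $g$. There are at least $3m'$ groups of each kind. Give each variable its own input group and each clause its own output group. Give each occurrence of a variable in a clause its own position in each of these two groups. Extend the map from input positions to output positions to a permutation, and factor it as above.

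**A game.** Draw a uniform position $x_0$. Obtain $x_t$ from $x_{t-1}$ by resampling the coordinates in $B_t$. Player $t\in[R]$ sees the $B_t$-subcube $C_t$ containing $x_{t-1}$ and $x_t$, and answers with one bit for each of its positions. A strategy for this player is thus a function $z_t:\{0,1\}^\ell\to\{0,1\}$. The players win if three tests pass:

- (a) $z_1$ is constant on every input group inside $C_1$.
- (b) $z_{t+1}(x_t)=z_t(\sigma_t^{-1}x_t)$ for all $1\le t<R$.
- (c) Every clause whose group lies in $C_R$ is satisfied by the bits $z_R\circ\sigma_R^{-1}$ at its occurrences.

We have $C_t\cap C_{t+1}=\{x_t\}$, and $\sigma_t$ preserves $C_t$. So the tests depend only on the questions and answers.

Given a satisfying assignment, write it on the input groups, with zeros on unused groups, and put $z_{t+1}=z_t\circ\sigma_t^{-1}$. These strategies always win.

Conversely, suppose some strategies lose with probability $\eta$. Each $x_t$ and each $C_t$ is uniform. Hence at most $\eta N$ positions lie in nonconstant input groups, at most $\eta N$ positions violate each equation in (b), and at most $\eta N$ clauses violate (c).

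Assign to each variable the first bit of its group. The routes of distinct occurrences occupy distinct positions at every stage. So all but $R\eta N$ occurrences deliver the assigned value to their clause, and the assignment violates at most $(R+1)\eta N$ clauses. For an unsatisfiable formula this gives $\eta\ge\gamma/(8g^2\ell)$.

Play $r=O(\ell)$ independent copies in sequence, with separate players, and require all copies to be won. Winning probabilities multiply, so the value is $1$ or at most $1/2$.

**The second family.** The question $C_t$ corresponds to a pair $(\xi_t,j_t)$. Here $j_t\in[b]$ lists the coordinates of $x_{t-1}$ in $B_{t-1}$, and $\xi_t\in[d]$ lists those outside $B_{t-1}\cup B_t$. The value $\xi_{t+1}$ is a function of $C_t$, while $j_{t+1}$ is uniform and independent of $C_1,\dots,C_t$.

The questions therefore form a Markov chain whose transition matrices have rank at most $d$. Use questions as states, answers as actions, and the indicator of winning as the score. Then $\log n=O(rR(b+\ell))$, as claimed.

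**The first family.** A state now consists of a register in $[d]$ and one of three phases: *waiting*, *speaking* or *done*. Give each player $b$ slots of $b$ steps each.

The turn of player $t$ begins in the waiting phase with register $\xi_t$. On entering slot $j$, a waiting chain starts speaking with probability $1/(b-j+1)$. The speaking slot is then uniform, and it plays the role of $j_t$. The $b$ binary actions in that slot are the answer. On leaving the slot, the chain becomes done and updates its register to $\xi_{t+1}$. The register is drawn afresh for each copy of the game. Updates that fall between the same two steps are composed into one transition.

During speaking, the time and the state reveal exactly the player, the question and the index of the answer bit. So Markov policies, restricted to speaking states, are exactly strategies in the game.

Let $\mathcal T_{\rm sel}$ contain all winning trajectories of positive probability that use action $0$ when not speaking. Then $J^*$ is the value of the game. Also $M\le(d(b2^b)^R)^r$, so $\log M=O(b\ell^2)$. Each player contributes $O(\log b)$ to $\Lambda$, so $\Lambda=O(\ell^3)$.

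Since $b=O(\sqrt{m'/d})$, both families have the stated sizes and can be listed in the stated time. Finally, evaluating a $1/3$-optimal policy decides satisfiability, and $d\log^2M\le m\,\mathrm{polylog}\,m$. This gives the consequence under ETH. ∎

### A.2 Analysis of Algorithm 1

All random variables in Appendices A.2–A.4 take finitely many values.

**Running time.** A linear function $\langle\alpha,\phi\rangle$ can be maximized over $\Gamma_h^+$ in time polynomial in $|\Gamma_{h-1}|$ and the input. Indeed, fix $\pi\in\Gamma_{h-1}$ and extend it by a rule $f$. Up to a term independent of $f$, the objective is
$$\sum_s\ \sum_{u:\,usf(s)\in U_h}\alpha_{h-1}^\pi(u)\,\frac{\rho(usf(s))}{\rho(u)}\,\big(\phi(usf(s))-\phi(u^\dagger)\big).$$
So each $f(s)$ can be chosen separately.

To solve (1), replace the entropy by $-\sum_\omega(\alpha(\omega)+\gamma)\ln(\alpha(\omega)+\gamma)$. For $\gamma$ inverse polynomial in $H|\Omega_H|$, this changes the objective by at most $1/(4H)$. The Hessian now has norm at most $1/\gamma$. After $t$ linear maximizations, the Frank–Wolfe method returns a mixture of at most $t+1$ policies with error $O(1/(\gamma t))$, and it tolerates additive error $O(1/(\gamma t))$ in those maximizations [Jaggi, 2013, Theorem 1]. Take $t=O(H/\gamma)$.

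The functions $\psi$ below can be evaluated to inverse-polynomial precision in polynomial time. Algorithm 1 therefore runs in time polynomial in the input and the total description length of the families $\mathcal N_h$.

**Lemma 1** (Resampling). *If a random function $\tilde\psi$ satisfies $\mathbb E\,e^{\tilde\psi(\omega)}\le e^{\psi(\omega)}$ for every $\omega$, then $\mathbb E\,F(\Gamma,\tilde\psi)\le F(\Gamma,\psi)$.*

*Proof.* Let $\tilde\alpha$ attain $F(\Gamma,\tilde\psi)$. Its mean $\bar\alpha$ is feasible in (1). The function $(a,z)\mapsto a\ln(z/a)$ is jointly concave, so
$$\mathbb E\,F(\Gamma,\tilde\psi)=\sum_\omega\mathbb E\Big[\tilde\alpha(\omega)\ln\frac{e^{\tilde\psi(\omega)}}{\tilde\alpha(\omega)}\Big]\le\sum_\omega\bar\alpha(\omega)\ln\frac{e^{\psi(\omega)}}{\bar\alpha(\omega)}\le F(\Gamma,\psi).\qquad∎$$

**Lemma 2** (Backup). *For every policy $\pi$, we have $F(\Gamma_h^+,\psi)\ge F(\Gamma_{h-1},Q_h^\pi\psi)$.*

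*Proof.* Write $Q=Q_h^\pi$. If $\alpha$ is feasible on the right, then $\alpha Q$ is feasible on the left, and $\langle\alpha Q,\psi\rangle=\langle\alpha,Q\psi\rangle$. Each element of $\Omega_h$ has a unique predecessor in $\Omega_{h-1}$, so $\mathrm{Ent}(\alpha Q)\ge\mathrm{Ent}(\alpha)$. ∎

**Proposition 1.** *Fix a policy $\pi^*$ and write $Q_h=Q_h^{\pi^*}$. Let $\mathcal F_H\subseteq\dots\subseteq\mathcal F_0$ be $\sigma$-fields with $\mathcal F_H$ trivial, and let $\psi_h:\Omega_h\to\mathbb R$ be $\mathcal F_h$-measurable. Suppose that, for each $h\in[H]$, $\psi_h$ is always within $1/H$ of a member of $\mathcal N_h$ in the supremum norm, and*
$$\mathbb E\big[e^{\psi_{h-1}(\omega)}\mid\mathcal F_h\big]\le e^{(Q_h\psi_h)(\omega)}\qquad\text{for all }\omega\in\Omega_{h-1}.\tag{2}$$
*Then, with $D=3+\ln(|\mathcal T|(H+1))$,*
$$\max_{\pi\in\Gamma_H}\langle\alpha_H^\pi,\psi_H\rangle\ge\mathbb E\,\psi_0(\emptyset)-D.$$

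*Proof.* The sets $\Gamma_h$ are not random, and $F$ is $1$-Lipschitz in $\psi$. The construction of $\Gamma_h$, Lemma 2 and Lemma 1 give, in turn,
$$\begin{aligned}F(\Gamma_h,\psi_h)&\ge F(\Gamma_h^+,\psi_h)-3/H\\&\ge F(\Gamma_{h-1},Q_h\psi_h)-3/H\\&\ge\mathbb E[F(\Gamma_{h-1},\psi_{h-1})\mid\mathcal F_h]-3/H.\end{aligned}$$
Taking expectations and summing gives $F(\Gamma_H,\psi_H)\ge\mathbb E\,\psi_0(\emptyset)-3$. The entropy term on the left is at most $\ln|\Omega_H|\le\ln(|\mathcal T|(H+1))$. ∎

### A.3 Proof of Theorem 2

**Step 1: Removing the horizon.** Retain time $H$. For each pair of expert trajectories, retain the first time they differ, the last time they differ, and one time at which they conflict, if there is one. Call the retained times $t_1<\dots<t_{H'}=H$, and put $t_0=0$. Then $H'\le2M^2$.

Shorten every trajectory by deleting its letters at all other times. This preserves the conflict graph, so it suffices to solve the shortened problem: any policy for it selects a conflict-free set, which extends to a full policy. Moreover, two expert prefixes $\tau_{\le t_h}$ are equal exactly when their shortened versions are equal. The same holds for suffixes $\tau_{>t_h}$. We identify these objects with their shortened versions, and $p$ keeps its value on the full prefix.

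All expert trajectories that extend a given $u\in U_{h-1}$ agree up to time $t_h-1$. If $u'$ is their common prefix of that length, then
$$\sum_s\max_{a:\,usa\in U_h}p(usa)\le p(u')\le p(u).$$
Hence $p$ is a flow on any nonempty set of shortened expert trajectories of positive probability.

**Step 2: Sparse futures.** The next lemma uses the original time scale.

**Lemma 3.** *Let $I\subseteq\mathcal T_{\rm sel}$ be nonempty and conflict-free, with $p>0$ on $I$. Let $W_t=\{\tau_{>t}:\tau\in I\}$. There are random functions $c_t:W_t\to[0,\infty)$, with $c_H(\emptyset)=1$, such that:*

1. *Each $c_t$ has at most $d$ nonzero values.*
2. *$\sum_vc_t(v)p(uv)\le p(u)$ for every history $u$ of length $t$.*
3. *$\mathbb E[c_{t-1}(\tau_{>t-1})\mid c_t,\dots,c_H]=c_t(\tau_{>t})$ for every $\tau\in I$.*

*Proof.* Let $\pi$ be consistent with $I$. Given $c_t$, define $\tilde c(sav)=c_t(v)$ for $sav\in W_{t-1}$. Every such suffix has $a=\pi_t(s)$. So, for every history $u$ of length $t-1$,
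$$\sum_{v'\in W_{t-1}}\tilde c(v')p(uv')\le\sum_s\sum_{v\in W_t}c_t(v)\,p(us\pi_t(s)v)\le\sum_sp(us\pi_t(s))=p(u).$$
Consider the polyhedron
$$\Big\{c\ge0:\ \sum_{v'}c(v')p(uv')=\sum_{v'}\tilde c(v')p(uv')\text{ for all }u\Big\}.$$
It is bounded, because every column of the system is nonnegative and nonzero. The system has rank at most $d$, so every vertex has at most $d$ nonzero coordinates. The polyhedron contains $\tilde c$. Let $c_{t-1}$ be a random vertex with mean $\tilde c$. ∎

**Step 3: Planning.** We prove a statement that also covers estimated inputs. Let $\mathcal T$ be a nonempty set of shortened expert trajectories, with a flow $\rho$ and positive weights $w$. Set $w=0$ outside $\mathcal T$. Define
$$b(u)=b(u^\dagger)=\sum_{h=1}^{|u|}\Big(1-\frac{\rho(u_{\le h})}{\rho(u_{\le h-1})}\Big),\qquad\Lambda_\rho=\max_{\tau\in\mathcal T}b(\tau).$$
Since $1-x\le\ln(1/x)$, we have $b(\tau)\le\ln(1/\rho(\tau))$.

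**Proposition 2.** *For some $k=O((1+\Lambda_\rho)\log(2M)/\varepsilon^2)$, there are families $\mathcal N_h$ of size $(2Mk)^{O(dk)}$, computable from $(\mathcal T,w,\rho,d,\varepsilon)$, with the following property. If some $\kappa>0$ satisfies*
$$w\le\kappa p\ \text{ on }\mathcal T,\qquad\kappa p\le\rho\ \text{ on prefixes of }\mathcal T,\tag{3}$$
*then Algorithm 1 returns $\hat\pi$ with $w(\hat\pi)\ge\max_\pi w(\pi)-\varepsilon$.*

*Proof.* Take $D=O(\log(2M))$ from Proposition 1, with horizon $H'$. Put
$$\theta=\frac{\varepsilon}{1+\Lambda_\rho},\qquad k=\Big\lceil\frac{2D}{\theta\varepsilon}\Big\rceil,\qquad\lambda=\frac{k\theta^2}{2}.$$

*The guesses.* For each suffix $v$ of $\mathcal T$ after step $h$, let $g_v$ be the function $u\mapsto w(uv)/\rho(u)$ on $U_h$, scaled to have maximum $1$. Extend it by zero to absorbing states. Let $\mathcal N_h$ contain all functions
$$\sum_{j=1}^k\ln(1+\theta X^j)+\lambda b,\tag{4}$$
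where each $X^j$ is a combination of at most $d$ functions $g_v$, with coefficients in $[0,1]$ that are multiples of $1/(dkH')$. Then
$$|\mathcal N_h|\le\big(M(dkH'+1)\big)^{dk}=(2Mk)^{O(dk)}.$$

*The random sequence.* Let $\pi^*$ maximize $w$, and let $I\subseteq\mathcal T$ be the set of trajectories consistent with it. Take $k$ independent copies $c^1,\dots,c^k$ of the process in Lemma 3. Let $\mathcal F_h$ be generated by all $c_t^j$ with $t\ge t_h$. Define
$$X_h^j(u)=\frac1{\rho(u)}\sum_vc_{t_h}^j(v)\,w(uv)\qquad(u\in U_h),$$
with $X_h^j=0$ on absorbing states. Let $\psi_h$ be given by (4) with these functions.

By (3) and Lemma 3, $0\le X_h^j\le1$. So $X_h^j$ is a combination of at most $d$ functions $g_v$ with coefficients in $[0,1]$. Rounding the coefficients down changes $\psi_h$ by at most $k\theta d/(dkH')\le1/H'$, as Proposition 1 requires.

*Verification of (2).* At absorbing states the two sides are equal. Fix $u\in U_{h-1}$. Every suffix $sav$ of $I$ that starts at step $h$ has $a=\pi_h^*(s)$. Part 3 of Lemma 3 and the tower property give
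$$\mathbb E[X_{h-1}^j(u)\mid\mathcal F_h]\le\frac1{\rho(u)}\sum_s\sum_vc_{t_h}^j(v)\,w(us\pi_h^*(s)v)=(Q_hX_h^j)(u).$$
The $k$ copies are independent given $\mathcal F_h$, so
$$\ln\mathbb E[e^{\psi_{h-1}(u)}\mid\mathcal F_h]\le\sum_j\ln\big(1+\theta(Q_hX_h^j)(u)\big)+\lambda b(u).\tag{5}$$

Let $q_s=\rho(us\pi_h^*(s))/\rho(u)$, and draw $\omega,\omega'$ independently from $Q_h(u,\cdot)$. Only one possible outcome is absorbing, so if $\omega\ne\omega'$, at least one of them lies in $U_h$. Therefore
$$\operatorname{Var}_\omega X_h^j(\omega)\le\tfrac12\Pr(\omega\ne\omega')\le\sum_sq_s(1-q_s)=(Q_hb)(u)-b(u).$$
The second derivative of $\ln(1+\theta x)$ is at least $-\theta^2$ for $x\ge0$. Thus
$$\ln\big(1+\theta(Q_hX_h^j)(u)\big)\le\big(Q_h\ln(1+\theta X_h^j)\big)(u)+\frac{\theta^2}2\big((Q_hb)(u)-b(u)\big).$$
Summing over $j$ shows that the right side of (5) is at most $(Q_h\psi_h)(u)$. This proves (2).

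*The endpoints.* At the last step, $X_{H'}^j(\tau)=w(\tau)/\rho(\tau)$. Also $\alpha_{H'}^\pi(\tau)$ equals $\rho(\tau)$ if $\pi$ is consistent with $\tau$, and zero otherwise. Hence
$$\langle\alpha_{H'}^\pi,\psi_{H'}\rangle\le k\theta\,w(\pi)+\lambda\Lambda_\rho.$$
At the root, $\mathbb E\,c_0^j(\tau)=1$ for every $\tau\in I$, so $\mathbb E\,X_0^j(\emptyset)=w(\pi^*)$. Using $\ln(1+x)\ge x-x^2/2$ gives
$$\mathbb E\,\psi_0(\emptyset)\ge k\theta\,w(\pi^*)-\lambda.$$
Proposition 1 now yields
$$w(\hat\pi)\ge w(\pi^*)-\frac{\theta(1+\Lambda_\rho)}2-\frac D{k\theta}\ge w(\pi^*)-\varepsilon.\qquad∎$$

**Step 4: Conclusion.** Discard trajectories with $y(\tau)p(\tau)<\varepsilon/(2M)$. This loses at most $\varepsilon/2$. If none remain, every policy is $\varepsilon$-optimal. Otherwise apply Proposition 2 with $w=yp$, $\rho=p$, $\kappa=1$ and accuracy $\varepsilon/2$.

Every remaining trajectory has $p(\tau)\ge\varepsilon/(2M)$, so $\Lambda_\rho\le L$. The inequality $1-xx'\le(1-x)+(1-x')$ on $[0,1]^2$ gives $\Lambda_\rho\le\Lambda$. Therefore $k=O((1+\min\{\Lambda,L\})L/\varepsilon^2)$ and $\log(2Mk)=O(L)$, which gives the stated time. ∎

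### A.4 Proof of Theorem 3

Use the original time scale, with $\mathcal T=\{\tau:y(\tau)p(\tau)>0\}$, $w=yp$ and $\rho=p$. We may assume that $\mathcal T$ is nonempty. Since $H\le\log_2n$, we have $D=O(\log n)$. Put
$$\theta=\varepsilon/10,\qquad k=\lceil2D/(\theta\varepsilon)\rceil,\qquad g(x)=\theta x+\theta^2x^2.$$

Let $P_h$ be the transition matrix into step $h$, with zero columns removed. Here $P_1$ is the initial distribution. The polytope
$$\mathcal K_h=\Big\{c\ge0:\ \sum_sP_h(s\mid u)\,c(s)=1\text{ for all }u\Big\}$$
contains the all-ones vector. Each of its vertices has at most $d$ nonzero coordinates and is determined by its support.

Fix an optimal policy $\pi^*$. Independently for each $j\in[k]$ and $h\in[H]$, let $c_h^j$ be the average of two independent random vertices of $\mathcal K_h$, each with mean all-ones. Let $\mathcal F_h$ be generated by the choices at steps after $h$. Define, on all histories,
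$$X_H^j=y\mathbf 1_{\mathcal T},\qquad X_{h-1}^j(u)=\sum_sP_h(s\mid u)\,c_h^j(s)\,X_h^j(us\pi_h^*(s)).$$
These functions take values in $[0,1]$ and vanish outside the prefixes of $\mathcal T$. Set them to zero on absorbing states, and put $\psi_h=\sum_jg(X_h^j)$.

A vertex of $\mathcal K_h$, together with the actions on its support, is specified by $d$ state-action pairs. So there are at most $n^{2dk}$ possibilities for $\psi_h$, over all policies and all choices of vertices. Let $\mathcal N_h$ list them all. This gives the stated running time.

At absorbing states, (2) is an equality. Fix $u\in U_{h-1}$ and $j$, and condition on $\mathcal F_h$. Let $\mu$ and $V$ be the mean and variance of $Y(s)=X_h^j(us\pi_h^*(s))$ for $s\sim P_h(\cdot\mid u)$. This variable has the law of $X_h^j$ under $Q_h(u,\cdot)$, so
$$\big(Q_h\,g(X_h^j)\big)(u)=g(\mu)+\theta^2V.$$
For $c\in\mathcal K_h$, the numbers $P_h(s\mid u)c(s)$ form a distribution. By Jensen's inequality,
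$$\Big(\sum_sP_h(s\mid u)c(s)Y(s)-\mu\Big)^2\le\sum_sP_h(s\mid u)c(s)\,(Y(s)-\mu)^2.$$
For our random vertex, the right side has mean $V$. Since two vertices are averaged, $X_{h-1}^j(u)$ has mean $\mu$ and variance at most $V/2$.

On $[0,1]$, using $\theta\le1/10$,
$$(e^g)''\le\theta^2\big((1+2\theta)^2+2\big)e^{\theta+\theta^2}\le4\theta^2.$$
Taylor's theorem and $g(\mu)\ge0$ give
$$\mathbb E\big[e^{g(X_{h-1}^j(u))}\mid\mathcal F_h\big]\le e^{g(\mu)}+\theta^2V\le e^{g(\mu)+\theta^2V}.$$
Multiplying over the conditionally independent indices $j$ proves (2).

Finally, $\mathbb E\,X_0^j(\emptyset)=J^*$, so $\mathbb E\,\psi_0(\emptyset)\ge k\theta J^*$. Also $\langle\alpha_H^\pi,\psi_H\rangle\le k\theta J(\pi)+k\theta^2$. Proposition 1 gives $J(\hat\pi)\ge J^*-\theta-D/(k\theta)\ge J^*-\varepsilon$. ∎

### A.5 Proof of Theorem 4

**Exploration.** For an expert prefix $u$, let $x(u)$ be the product of the exploration probabilities of its actions. An episode begins with $u$ with probability $x(u)p(u)$.

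Put $\Phi(u)=\nu(u)/x(u)$ on expert prefixes, and $\Phi=0$ elsewhere. On expert prefixes, $\Phi(usa)=\nu(us)/x(u)$. Hence $\sum_s\max_a\Phi(usa)\le\Phi(u)$. Starting from $\Phi(\emptyset)=M$ and summing along a policy gives
$$\sum_{\tau\in I}\frac1{x(\tau)}\le M\qquad\text{for every conflict-free }I\subseteq\mathcal T_{\rm sel}.\tag{6}$$

**Estimation.** The retained times of Appendix A.3 depend only on $\mathcal T_{\rm sel}$. At most $2M^3$ expert prefixes end at these times. Put
$$\iota=\lceil\ln(4M^3/\delta)\rceil,\qquad K=\lceil100M\iota/\varepsilon^2\rceil,\qquad e(u)=\frac{\iota}{Kx(u)},\qquad\zeta=\frac{M\iota}K\le\frac{\varepsilon^2}{100}.$$
Let $\hat p(u)$ be the number of episodes that begin with $u$, divided by $Kx(u)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, all these prefixes satisfy
$$|\hat p(u)-p(u)|\le\sqrt{2p(u)e(u)}+e(u).\tag{7}$$
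Assume (7). Define $\hat J$ like $J$, with $\hat p$ in place of $p$. On a conflict-free set, $\sum p(\tau)\le1$, and $\sum e(\tau)\le\zeta$ by (6). The Cauchy–Schwarz inequality gives
$$|\hat J(\pi)-J(\pi)|\le\sqrt{2\zeta}+\zeta\qquad\text{for every }\pi.\tag{8}$$

**Input to the planner.** Let $\mathcal T$ contain the shortened expert trajectories with $\hat p(\tau)\ge18e(\tau)$ and $y(\tau)\hat p(\tau)\ge\varepsilon/(4M)$. Put $w=y\hat p/5$ on $\mathcal T$. For every conflict-free $I\subseteq\mathcal T_{\rm sel}$, the discarded weight satisfies
$$\sum_{\tau\in I\setminus\mathcal T}y(\tau)\hat p(\tau)\le18\zeta+\varepsilon/4.\tag{9}$$
If $\mathcal T$ is empty, (8) and (9) show that every policy is $\varepsilon$-optimal. Assume it is nonempty.

If $p(\tau)<12e(\tau)$, then (7) gives $\hat p(\tau)<18e(\tau)$. So every prefix $u$ of a trajectory $\tau\in\mathcal T$ satisfies
$$p(u)\ge p(\tau)\ge12e(\tau)\ge12e(u).$$
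By (7), $p(u)/2\le\hat p(u)\le3p(u)/2$.

Set $\rho(\emptyset)=1$. On the other prefixes of $\mathcal T$, working from the leaves upward, set
$$\rho(u)=\max\Big\{\tfrac23\hat p(u),\ \sum_s\max_a\rho(usa)\Big\}.$$
Since $p$ is a flow, induction gives $p/3\le\rho\le p$. In particular the flow inequality also holds at the root. So $\rho$ is a flow, and (3) holds with $\kappa=1/3$. If (7) fails and $\rho$ is not a flow, the algorithm returns an arbitrary policy.

**Conclusion.** Apply Proposition 2 with accuracy $\varepsilon/20$, and extend the selected conflict-free set to a full policy $\hat\pi$. We always have $\rho(\tau)\ge w(\tau)\ge\varepsilon/(20M)$ on $\mathcal T$. Hence $\Lambda_\rho=O(L)$, and the running time is as stated.

On the scale of $y\hat p$, the planning error is at most $\varepsilon/4$. Combining this with (8) and (9) gives
$$J^*-J(\hat\pi)\le2\sqrt{2\zeta}+20\zeta+\frac\varepsilon2\le\varepsilon.\qquad∎$$
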